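# Matching bounds on the task complexity of meta-learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A meta-learner sees $M$ training tasks with $n$ samples each, and then estimates a novel task from $k$ samples. We determine how many tasks it needs in order to compete with the Bayes estimator that knows the task distribution, when that distribution is one of $N$ arbitrary candidates. Under regularity conditions met in density estimation, noisy classification and Gaussian regression, the answer depends on the task family only through its i.i.d. minimax risk $R$. With $D=kR$, the number of tasks has order
$$\frac{\log N}{\sqrt D}\,\exp\Big(\Theta\big(D\,(1-n/k)_+^2\big)\Big),$$
up to the point where it becomes exponential in $D$. For $n>k$ we also find the minimax excess risk, which is $\min\{R,\sqrt D\log N/(Mk)\}$ up to a squared logarithm. The upper bounds come from an inequality that converts the log-loss of any fitted prior into its error at a prescribed number of shots. The lower bounds come from random environments built inside an arbitrary local packing.

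## 1 Introduction

Meta-learning uses three kinds of data: training tasks, samples within those tasks, and shots from the novel task. A basic question is how these resources trade against each other, and how the answer relates to the difficulty of ordinary i.i.d. learning.

Lucas, Ren, Kameni, Pitassi and Zemel (2020) posed this question for general task families. Their lower bounds combine a local packing with Fano's inequality. In $d$-dimensional linear regression they obtain the effective sample size $k+2^{-d}Mn$, which suggests that meta-training data must be exponentially plentiful to be useful. Their upper bound, for a Gaussian hierarchy, behaves differently, and they leave the gap open.

In this paper we give matching bounds for general task families. We measure a meta-learner by its excess risk over an oracle that knows the distribution of tasks. This distribution belongs to a known class of size $N$, and we assume no shared representation, task diversity or Gaussian structure. The only feature of the task family that enters the answer is its effective dimension $D=kR$, which has order $d$ in a $d$-dimensional model.

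Our contributions are as follows.

- When the training tasks are longer than the support set, the minimax excess risk is $\min\{R,\sqrt D\log N/(Mk)\}$ up to a squared logarithm. This exceeds by a factor $\sqrt D$ the rate suggested by pooling $k$ samples from every task. Making the training tasks longer does not remove this factor.
- When the training tasks are shorter, a shortfall of order $k/\sqrt D$ samples costs only a constant factor in the number of tasks. A shortfall $s$ times as large multiplies that number by $e^{\Theta(s^2)}$.
- The lower bounds hold in every family satisfying our assumptions. The upper bounds are attained by a hierarchical Bayesian estimator followed by one projection.

## 2 Related work

Baxter (2000) formalized learning in an environment of randomly drawn tasks. General bounds in this model contain a term that decays with the number of tasks alone (Maurer et al., 2016). Under a shared representation and a diversity condition, the corresponding term decays with the total number of training samples (Du et al., 2021; Tripuraneni et al., 2020). Konobeev et al. (2021) give matching bounds for Gaussian hierarchies, and Kong et al. (2020) study small tasks in mixed linear regression. These results rely on the structure of the environment.

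Information-theoretic analyses allow general environments (Baxter, 1997; Jose et al., 2022; Jeon et al., 2024). They yield a meta-learning term of order $\log N/(Mk)$ by averaging over the number of shots. At a single prescribed number of shots, the same chain rule bounds the gap to the oracle only by $\log N/M$, and it gives no bound beyond the training length. We determine what happens in both of these situations.

In empirical Bayes theory, regret is often bounded through the error of a fitted marginal density. Jiang and Zhang (2009) did this for normal means, and Chen and Wu (2026) obtained sharp logarithmic factors by polynomial approximation. Theorem 3 is an inequality of this kind for general task families, with the optimal dependence on dimension. The case $M=0$ is related to aggregation without sample splitting, studied for affine estimators by Bellec (2018).

Several of our tools come from elsewhere. Le Cam (1974) studied the information in additional observations. Axelrod et al. (2020, 2022) manufacture such observations by mixing draws from a pilot estimate into the sample, and the scale $\sqrt{k/R}=k/\sqrt D$ appears in their work. We use this device inside a proof. Complex-analytic extrapolation in a noise parameter is familiar from population recovery (Moitra and Saks, 2013). Our lower bound uses random coding and soft covering (Han and Verdú, 1993; Hayashi, 2006), and its environments have an all-or-nothing transition like those of Niles-Weed and Zadik (2020).

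## 3 Novel task excess risk

A task is a distribution $P$, with density $p$, in a family $\mathcal P$. We estimate a parameter $\theta_P$ in a separable Hilbert space under squared loss.

**The i.i.d. minimax risk.** Let
$$R_j=\inf_{\hat\theta}\sup_{P\in\mathcal P}\mathbb E_{S\sim P^j}\|\hat\theta(S)-\theta_P\|^2,\qquad R=R_k,\qquad D=kR .$$

Lucas et al. take the supremum over the training tasks as well as the novel task. The resulting risk is exactly $R$. Indeed, once the training tasks are fixed, their data are independent noise, which can be averaged out by Jensen's inequality. Conversely, a learner can ignore those data. To see a benefit from meta-training we must therefore tie the tasks together.

**Excess risk in an environment.** An *environment* is a distribution $G$ on $\mathcal P$. We draw $M+1$ tasks independently from $G$. The meta-training set $W$ has $n$ samples from each of the first $M$ tasks. The support set $Z$ has $k$ samples from the last task, whose parameter is $\theta$.

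An oracle that knows $G$ uses $\bar\theta_G=\mathbb E_G[\theta\mid Z]$. The excess risk of a meta-learner $\hat\theta(W,Z)$ is
$$\mathcal E(\hat\theta,G)=\mathbb E\|\hat\theta-\theta\|^2-\mathbb E\|\bar\theta_G-\theta\|^2=\mathbb E\|\hat\theta-\bar\theta_G\|^2 .$$
The learner knows a class $\mathcal G$ containing $G$. We study
$$\mathcal E_N(M,n,k)=\sup_{|\mathcal G|\le N}\ \inf_{\hat\theta}\ \max_{G\in\mathcal G}\mathcal E(\hat\theta,G).$$
Ignoring $W$ shows that $\mathcal E_N\le R$.

Write $G^j=\int P^j\,G(dP)$ for the law of $j$ samples from one random task, and $h^2(P,Q)=\int(\sqrt p-\sqrt q)^2$.

**Assumption 1.** For some $B\ge1$:

1. $\chi^2(P\|P')\le B\|\theta_P-\theta_{P'}\|^2$ for all tasks $P,P'$.
2. $\|\mathbb E_G\theta-\mathbb E_{G'}\theta\|^2\le B\,h^2(G^1,G'^1)$ for all environments $G,G'$.
3. There is a function $\underline p$ with $\underline p\le p$ and $P(p>\sqrt D\,\underline p)\le1/k$ for every task $P$.
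4. $R_j\le B R_{2j}$ for all $j\ge1$.

The first two conditions make parameter distance comparable to statistical distance. The third asks that tasks overlap. The fourth holds for polynomial minimax rates. None of them restricts which distributions on $\mathcal P$ may serve as environments.

**An example with bounded densities.** Suppose all densities take values in $[1/b,b]$, and let $\theta_P=p\in L^2$. Conditions 1 and 2 hold with $B=4b$, and condition 3 holds once $D\ge b^4$. This includes classification with a fixed input distribution and label probabilities bounded away from zero.

**An example with regression.** Let $Y=f(X)+\sigma\xi$, where $\xi$ is standard normal, $X$ has any fixed distribution, and $|f|\le1$. Take $\theta_P=f\in L^2$.

Condition 1 follows from $\chi^2=\mathbb E\,e^{(f-f')^2(X)/\sigma^2}-1$. Applying Cauchy–Schwarz to the conditional mean of $Y$ gives condition 2 with constant $4(1+\sigma^2)$. For condition 3, let $\underline p$ be the minimum of the normal densities with mean in $[-1,1]$. Then $\log(p/\underline p)\le2(|Y|+1)/\sigma^2$, so the condition holds when $\log D\ge C_\sigma\sqrt{\log k}$. It is enough that $D$ grow like any positive power of $k$.

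## 4 Information theoretic bounds on the number of tasks

Throughout, $c$ and $C$ are positive constants that depend only on $B$ and may change between occurrences. The bounds involve two quantities:
$$y=\frac{\log N}{(M+1)\sqrt D},\qquad s=\sqrt D\,\frac{(k+1-n)_+}{k}.$$
The first is the complexity of the class per task, in units of $\sqrt D$. The second is the shortfall in task length, in units of $k/\sqrt D$.

**Theorem 1 (Minimax excess risk).** *Let Assumption 1 hold with $D\ge C$. Let $N\ge2$, $n\ge1$ and $0\le M\le e^{cD}$.*

*(a) If $n>k$, then*
$$c\min\{1,y\}\ \le\ \frac{\mathcal E_N(M,n,k)}{R}\ \le\ C\,y\log^2(e+1/y).$$

*(b) If $n\le k$ and $\log N\ge C\sqrt D$, then*
$$c\min\{1,e^{cs^2}y\}\ \le\ \frac{\mathcal E_N(M,n,k)}{R}\ \le\ C\,e^{Cs^2}y^{c}.$$

The lower bounds are proved in Appendix B. The upper bounds follow from Theorem 3 below.

Let $M_\varepsilon$ be the least $M$ for which $\mathcal E_N(M,n,k)\le\varepsilon R$.

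**Corollary 2 (Task complexity).** *Let Assumption 1 hold with $D\ge C$. Suppose $C\sqrt D\le\log N\le e^{cD}$ and $e^{-cD}\le\varepsilon\le c$. If $n\ge(1-c)k$, then*
$$\frac c\varepsilon\cdot\frac{\log N}{\sqrt D}\,e^{cs^2}\ \le\ M_\varepsilon+1\ \le\ \frac C{\varepsilon^C}\cdot\frac{\log N}{\sqrt D}\,e^{Cs^2}.$$
*If $n\le(1-\gamma)k$ with $\gamma\in(0,1)$, then $M_\varepsilon+1\ge c\,e^{c\gamma^2D}$.*

*Proof.* Choose the constants in the hypotheses so that both ends of the display lie in the range of $M$ allowed by Theorem 1, and solve its bounds for $M$. For the last claim, use $s^2\ge\gamma^2D$ in the lower bound of part (b). ∎

### 4.1 Where the two scales come from

A local packing has at least $e^{cD}$ tasks, and Fano's inequality measures information against this scale. The information that $k$ samples carry about a task has mean of order $D$, but its fluctuations are only $O(\sqrt D)$.

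Choose a random subset of the packing just small enough for the oracle to identify the novel task. Enlarging it by a factor $e^{C\sqrt D}$ makes identification fail. Thus $O(\sqrt D)$ nats about the environment can decide a constant fraction of the risk. A class of size $N$ has room for about $\log N/\sqrt D$ independent choices of this kind, and the learner must encounter most of them.

Each sample adds information of order $R$. A training task with shortfall $s$ therefore misses the identification threshold by order $s\sqrt D$, and crosses it with probability at most $e^{-cs^2}$. The upper bounds show that, up to the stated gaps, no environments are harder than these.

### 4.2 Comparison to the risk of i.i.d. learners

Theorem 1 turns a known i.i.d. rate into a meta-learning rate. The table gives three regression families with Gaussian noise, omitting constants and the logarithmic factor. The excess risk is capped at $R$, and the last two rows use uniform inputs on $[0,1]$.

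| Task family | $R$ | Excess risk for $n>k$ | Shortfall at which $s\asymp1$ |
|---|---|---|---|
| Linear, dimension $d$ (Section 5.2) | $d/k$ | $\sqrt d\log N/(Mk)$ | $k/\sqrt d$ |
| Bounded Lipschitz functions | $k^{-2/3}$ | $\log N/(Mk^{5/6})$ | $k^{5/6}$ |
| All functions bounded by 1 | $1$ | $\log N/(M\sqrt k)$ | $\sqrt k$ |

## 5 Analysis of a hierarchical Bayesian meta-learner

Our learner has two stages. It first fits an environment $\hat G$ to the meta-training set. On the novel task it computes the posterior mean $\bar\theta_{\hat G}$, together with an ordinary rate-optimal estimate $\hat\theta_0$ (Lemma 4). It returns
$$\hat\theta_{\hat G}=\text{the projection of }\bar\theta_{\hat G}\text{ onto the ball of radius }\varrho=C\sqrt R\text{ around }\hat\theta_0 .$$

### 5.1 Minimax upper bounds

Let $\omega(x)=x\log^2(e^2/x)$ on $[0,1]$, and let $\omega(x)=4$ for $x>1$. This function is nondecreasing and concave.

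**Theorem 3 (Excess risk of any fitted environment).** *Let Assumption 1 hold with $D\ge C$. For any two environments $G,\hat G$, put*
$$u=\frac{\mathrm{KL}(G^n\|\hat G^n)}{\sqrt D}+e^{-D}.$$
*If $n>k$, then $\mathcal E(\hat\theta_{\hat G},G)\le CR\,\omega(u)$. For every $n$, we have $\mathcal E(\hat\theta_{\hat G},G)\le CR\,e^{Cs^2}u^c$.*

The proof is in Appendix C. The divergence in $u$ is the excess log-loss of the fitted model on one whole training task. Any guarantee on that loss therefore gives a $k$-shot guarantee, including for infinite or misspecified classes.

*Proof of the upper bounds in Theorem 1.* We use the progressive mixture (Yang and Barron, 1999). Put the uniform prior on $\mathcal G$, and let $\hat G_i$ be the posterior mean environment after $i$ training tasks. Set $\hat G=(M+1)^{-1}\sum_{i=0}^M\hat G_i$.

By the chain rule, $\sum_i\mathbb E\,\mathrm{KL}(G^n\|\hat G_i^n)$ is the divergence from the law of $M+1$ training samples of length $n$ under $G$ to the uniform mixture of such laws. It is at most $\log N$. Convexity gives
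$$\mathbb E\,\mathrm{KL}(G^n\|\hat G^n)\le\frac{\log N}{M+1}.$$
Since $M\le e^{cD}$ implies $y\ge e^{-D}$, we have $\mathbb Eu\le2y$. Apply Theorem 3 conditionally on $W$, and then Jensen's inequality. ∎

### 5.2 Meta linear regression

Let $Y=\langle\beta,X\rangle+\sigma\xi$, with $\beta$ in the unit ball of $\mathbb R^d$, $X$ uniform on the unit sphere, and $\sigma$ fixed. We use the prediction loss $\|\hat\beta-\beta\|_2^2/d$. The standard minimax rate is $R_j\asymp\min\{1/d,d/j\}$. For large $d$ and $d^2\le k\le d^{c\log d}$, Assumption 1 therefore holds with $D\asymp d$.

Take $\log N$ in the range of Corollary 2 and fix a small relative accuracy.

- If $n\ge k-O(k/\sqrt d)$, then $\Theta(\log N/\sqrt d)$ training tasks are necessary and sufficient.
- If $n\le0.99k$, then $e^{\Omega(d)}$ training tasks are necessary, even when $\log N=O(\sqrt d)$.

So an exponential discount on meta-training data, of the kind suggested by Lucas et al., does occur for excess risk. It appears when the training tasks are shorter than the support set by a constant fraction, and it disappears as the two lengths approach each other.

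## 6 Conclusion

For regular task families, the i.i.d. minimax risk determines both how many training tasks are needed and how long they must be. Some gaps remain. Theorem 1(a) leaves a squared logarithm. For short tasks, we determine the exponent only up to constants and the dependence on accuracy only up to a polynomial. Our matching bounds concern the hardest class of a given size with $M\le e^{cD}$, and we make no claim of computational efficiency.

## References

- B. Axelrod, S. Garg, V. Sharan and G. Valiant. Sample amplification: increasing dataset size even when learning is impossible. *ICML*, 2020.
- B. Axelrod, S. Garg, Y. Han, V. Sharan and G. Valiant. On the statistical complexity of sample amplification. arXiv:2201.04315, 2022.
- J. Baxter. A Bayesian/information theoretic model of learning to learn via multiple task sampling. *Machine Learning*, 1997.
- J. Baxter. A model of inductive bias learning. *JAIR*, 2000.
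- P. Bellec. Optimal bounds for aggregation of affine estimators. *Ann. Statist.*, 2018.
- L. Birgé. Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete*, 1983.
- J. Chen and Y. Wu. Sharp regret–Hellinger bounds for Gaussian empirical Bayes via polynomial approximation. arXiv:2605.02070, 2026.
- S. Du, W. Hu, S. Kakade, J. Lee and Q. Lei. Few-shot learning via learning the representation, provably. *ICLR*, 2021.
- T. S. Han and S. Verdú. Approximation theory of output statistics. *IEEE Trans. Inf. Theory*, 1993.
- M. Hayashi. General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel. *IEEE Trans. Inf. Theory*, 2006.
- H. J. Jeon, J. Lee, Q. Lei and B. Van Roy. An information-theoretic analysis of in-context learning. *ICML*, 2024.
- W. Jiang and C.-H. Zhang. General maximum likelihood empirical Bayes estimation of normal means. *Ann. Statist.*, 2009.
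- S. T. Jose, S. Park and O. Simeone. Information-theoretic analysis of epistemic uncertainty in Bayesian meta-learning. *AISTATS*, 2022.
- W. Kong, R. Somani, Z. Song, S. Kakade and S. Oh. Meta-learning for mixed linear regression. *ICML*, 2020.
- M. Konobeev, I. Kuzborskij and C. Szepesvári. A distribution-dependent analysis of meta-learning. *ICML*, 2021.
- L. Le Cam. Convergence of estimates under dimensionality restrictions. *Ann. Statist.*, 1973.
- L. Le Cam. On the information contained in additional observations. *Ann. Statist.*, 1974.
- J. Lucas, M. Ren, I. Kameni, T. Pitassi and R. Zemel. Theoretical bounds on estimation error for meta-learning. arXiv:2010.07140, 2020.
- A. Maurer, M. Pontil and B. Romera-Paredes. The benefit of multitask representation learning. *JMLR*, 2016.
- A. Moitra and M. Saks. A polynomial time algorithm for lossy population recovery. *FOCS*, 2013.
- J. Niles-Weed and I. Zadik. The all-or-nothing phenomenon in sparse tensor PCA. *NeurIPS*, 2020.
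- T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.
- N. Tripuraneni, M. Jordan and C. Jin. On the theory of transfer learning: the importance of task diversity. *NeurIPS*, 2020.
- Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*, 1999.

## Appendix A. Notation and standard results

We write $a=\sqrt D$ and take $D$ larger than a constant depending on $B$. Subscripted constants are fixed once chosen. Distances between tasks are parameter distances.

Condition 2 bounds the squared diameter of $\mathcal P$ by $2B$. Hence $D\le2Bk$, and $k$ is also large. By condition 1, all tasks are mutually absolutely continuous.

We use three classical facts.

- **Binary data processing.** For every possibly randomized event $S$,
$$P(S)\log\frac1{Q(S)}\le\mathrm{KL}(P\|Q)+\log2.\tag{1}$$
- **Markov's polynomial inequality.** On an interval of length $1/2$, a polynomial $g$ of degree at most $j$ satisfies $\max|g'|\le4j^2\max|g|$.
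- **The two-constants theorem** (Ransford, 1995). There is an absolute $\vartheta\in(0,1)$ with the following property. If $g$ is entire, $|g|\le K$ on $\{|\zeta|\le3\}$, and $|g|\le\delta\le K$ on $[1,2]$, then $|g(0)|\le\delta^\vartheta K^{1-\vartheta}$.

The next lemma is a form of the theory of Le Cam (1973) and Birgé (1983). We prove it under our assumptions.

**Lemma 4 (Pilot estimator and local packing).**

*(a) There is an estimator $\hat P_0\in\mathcal P$, using the first $\lfloor k/2\rfloor$ samples, whose parameter $\hat\theta_0$ satisfies $\mathbb E_P\exp(ck\|\hat\theta_0-\theta_P\|^2)\le e^{CD}$ for all $P$.*

*(b) There are $\epsilon$ with $cR\le\epsilon^2\le8R$ and a finite $\mathcal J\subset\mathcal P$ with pairwise distances in $[\epsilon,4\epsilon]$ and $\log|\mathcal J|\ge64Bk\epsilon^2$.*

*Proof.* Let $\mathsf M(r)$ be the supremum of the sizes of sets of tasks with pairwise distances in $[r,4r]$. Pairwise KL divergences in such a set are at most $16Br^2$, so Fano's inequality gives
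$$r^2\ge8R_j\quad\Longrightarrow\quad\log\mathsf M(r)\le32Bjr^2+2.\tag{2}$$

Conversely, suppose that
$$jr_0^2\ge1\quad\text{and}\quad\log\mathsf M(r)\le\frac{jr^2}{24B}\ \text{ for all }r\ge r_0.\tag{3}$$
Take a maximal $r_0$-separated net. A set of diameter at most $4r$ is covered by $\mathsf M(r)$ sets of diameter at most $2r$. For $r=2^ir_0$, the number of net points within $2r$ of any task is therefore at most
$$\mathsf M(r_0)\prod_{l=0}^i\mathsf M(2^lr_0)\le e^{jr^2/(8B)}.$$
In particular, the net is finite. Let $\hat\theta$ maximize the likelihood of $j$ samples over it.

Let $P_*$ be a net point within $r_0$ of the true task $P$, and put $t=jr^2/(2B)$. If $r\le\|\hat\theta-\theta_P\|<2r$, then either $\prod p/p_*\ge e^t$, or some net point $P'$ in this shell has $\prod p'/p\ge e^{-t}$. Apply Markov's inequality to the first product and to the square root of the second. Conditions 1 and 2 bound the probability of the shell, for $r\ge2Br_0$, by
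$$e^{Bjr_0^2-t}+e^{jr^2/(8B)}\,e^{t/2-jr^2/(2B)}\le2e^{-jr^2/(8B)}.$$
Summing over shells, and then using Jensen's inequality, gives
$$\mathbb E\exp\Big(\frac{j\|\hat\theta-\theta_P\|^2}{64B}\Big)\le e^{Cjr_0^2},\qquad R_j\le Cr_0^2.\tag{4}$$

For (a), let $j'=\lceil ck\rceil$ with $c$ small, and set $r_0^2=8R_{j'}$. Condition 4 gives $8R\le r_0^2\le CR$. Now (2) at $j'$ implies (3) at $j=\lfloor k/2\rfloor$, so (4) applies.

For (b), let $j=\lceil1536B^2\rceil k$. By condition 4, we can choose $r_0^2=cR$ so small that the second inequality in (4) is false. Since $jr_0^2\ge1$ for large $D$, the entropy bound in (3) must fail. Thus some $\epsilon\ge r_0$ has $\log\mathsf M(\epsilon)>64Bk\epsilon^2$. By (2) at $j=k$, we have $\epsilon^2\le8R$. ∎

## Appendix B. Lower bound proofs

Fix the packing $\mathcal J$ of Lemma 4(b) and put $\alpha=16B\epsilon^2$. Its pairwise $\chi^2$ divergences are at most $\alpha$. Moreover, $k\alpha\asymp D$ and $\log|\mathcal J|\ge4k\alpha$.

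Let $q_j$ be the density of $j$ samples from a uniformly chosen task in $\mathcal J$. For $P\in\mathcal J$, define
$$\iota_j=\log(p^j/q_j),\qquad\mu_j(P)=\mathbb E_P\,\iota_j\in[0,j\alpha].$$

### B.1 Information in a local packing

**Lemma 5 (Concentration).** *For $P\in\mathcal J$ and $|\lambda|\le1$,*
$$\mathbb E_P\,e^{\lambda(\iota_j-\mu_j(P))}\le e^{j\alpha\lambda^2}.$$

*Proof.* Let $\bar p_i$ be the predictive density under $q_j$ of the $i$th sample given all the others. Then $\iota_j$ is the sum of $X_i=\log(p/\bar p_i)(Z_i)$ and a term that does not depend on $Z_i$.

Let $\mathbb E^{(i)}$ integrate over $Z_i$ only. Since $\bar p_i$ is a mixture of tasks in $\mathcal J$, convexity gives
$$\mathbb E^{(i)}[e^{X_i}+e^{-X_i}-2]=\chi^2(p\|\bar p_i)\le\alpha.$$
For $|\lambda|\le1$ we have $e^{\lambda t}-1-\lambda t\le\lambda^2(e^t+e^{-t}-2)$. Hence
$$\mathbb E^{(i)}e^{\lambda(X_i-\mathbb E^{(i)}X_i)}\le e^{\alpha\lambda^2}.$$
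The $i$th Doob martingale difference of $\iota_j$ is $\mathbb E[X_i-\mathbb E^{(i)}X_i\mid Z_1,\dots,Z_i]$. By Jensen's inequality it obeys the same bound conditionally on the past. Iterating over $i$ proves the claim. ∎

**Lemma 6 (A prior with a narrow threshold).** *There are a set $\mathcal J'\subset\mathcal J$, a task $P_0\in\mathcal J$ and a number $\mu\in[cD,k\alpha]$ with the following properties. Let $\nu$ be uniform on $\mathcal J'$, draw $P\sim\nu$, and evaluate densities at samples from $P$.*

1. *$|\mathcal J'|\ge c|\mathcal J|/a$, and hence $\nu^j\le Ca\,q_j$ for all $j$.*
2. *$\Pr(|\iota_k-\mu|>C_0a)\le0.01$.*
3. *$\Pr(p_0^k>e^{-c_1D}q_k)\le0.01$.*
4. *If $s\ge C_1$ and $L\ge\frac12e^{\mu-(C_0+1)a}$, then $\mathbb E\log\big(1+\frac{p^n}{L\nu^n}\big)\le a\,e^{-c_2s^2}$.*

*Proof.* Say that an estimate *succeeds* if its distance from $\theta_P$ is less than $\epsilon/2$. For any estimator using $j\le k$ samples, the success sets $S_P$ are disjoint. Fix $P_1\in\mathcal J$. Two applications of Cauchy–Schwarz give
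$$\frac1{|\mathcal J|}\sum_PP^j(S_P)\le\frac1{|\mathcal J|}\sum_P\sqrt{e^{k\alpha}P_1^j(S_P)}\le\sqrt{\frac{e^{k\alpha}}{|\mathcal J|}}\le\frac18.$$
Apply this to the posterior mean under the uniform prior on $\mathcal J$. The chain rule, the bound $\mathrm{KL}\ge h^2$ and condition 2 give
$$\mu_{j+1}(P)-\mu_j(P)\ge\frac{\epsilon^2}{4B}\big(1-P^j(S_P)\big).$$

Over any fixed range of $j$, at least three quarters of the tasks have average success probability at most $1/2$. Put $n'=\min\{n,k\}$ and use the ranges $0\le j<k$ and $n'\le j<k$. At least half of the tasks then satisfy
$$\mu_k(P)\ge cD,\qquad\mu_k(P)-\mu_{n'}(P)\ge c(k-n')R.\tag{5}$$
Sort these tasks by $\mu_k(P)$ into $O(a)$ intervals of length $a$. Let $\mathcal J'$ be the largest group, choose $P_0\in\mathcal J'$, and set $\mu=\mu_k(P_0)$. This proves item 1. Item 2 follows from Lemma 5 with $\lambda=\pm1/a$.

For a small constant $\lambda>0$, Lemma 5 and (5) give
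$$\mathbb E_{q_k}(p_0^k/q_k)^{1-\lambda}=\mathbb E_{P_0}e^{-\lambda\iota_k}\le e^{-2c_1D}.$$
By Markov's inequality and item 1, the probability in item 3 is at most $Cae^{-c_1D}\le0.01$.

For item 4, note that $s\ge C_1$ implies $n\le k$ and $(k-n)R=sa-R\ge sa/2$. If $C_1$ is large, (5) gives $\mu_n(P)-\log L\le-csa$ on $\mathcal J'$.

Let $0<\lambda\le1/2$. We use $\log(1+t)\le t^\lambda/\lambda$, Cauchy–Schwarz, Lemma 5, and the bound $\mathbb E(q_n/\nu^n)^{2\lambda}\le1$. They give
$$\mathbb E\log\Big(1+\frac{p^n}{L\nu^n}\Big)\le\frac1\lambda\exp\big(-c\lambda sa+2k\alpha\lambda^2\big).$$
Take $\lambda=c's/a$ with $c'$ small, which is allowed because $s\le a$. Enlarge $C_1$ so that $1/\lambda\le a$. ∎

### B.2 Random environments

Put $C_2=4C_0+4$. Fix integers $m,N_0$ and a weight $w$ with
$$1\le m\le M+1,\qquad C_2a\le\log N_0\le2C_2a,\qquad\frac1{20(M+1)}\le w\le\frac1{20}.$$
Let $K=\lfloor e^{\mu-(C_0+1)a}/m\rfloor$. The restriction $M\le e^{cD}$ ensures that $w\ge e^{-c_1D}$ and $K\ge1$. Hence
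$$\tfrac12e^{\mu-(C_0+1)a}\le mK\le e^{\mu-(C_0+1)a}.$$

Draw a codebook $\mathcal C=(P_{i,t,l})_{i\le m,\,t\le N_0,\,l\le K}$ with independent entries from $\nu$. We call $i$ the *block* of a codeword. For $\tau\in[N_0]^m$, define
$$G_\tau=(1-w)\,\delta_{P_0}+\frac w{mK}\sum_{i=1}^m\sum_{l=1}^K\delta_{P_{i,\tau_i,l}}.$$
Choose $\tau$ uniformly and generate all data from $G_\tau$. Set $\Gamma=e^{c_2s^2}$ if $s\ge C_1$, and $\Gamma=1$ otherwise.

**Lemma 7.** *If $Mw\le m\Gamma/20$, then every estimator $\hat\theta(\mathcal C,W,Z)$ satisfies*
$$\mathbb E\|\hat\theta-\bar\theta_{G_\tau}\|^2\ge w\epsilon^2/32.$$

*Proof.* **The training data carry little information.** We claim that
$$\frac1m\sum_{i=1}^mI(\tau_i;W\mid\mathcal C)\le\frac{Mw}{m\Gamma}\log N_0\le\frac{\log N_0}{20}.\tag{6}$$
Suppose first that $\Gamma=1$. Reveal whether some training task was drawn from block $i$. This event is independent of $(\mathcal C,\tau)$ and has probability at most $Mw/m$. On its complement, $W$ is independent of $\tau_i$ given $\mathcal C$. This proves (6).

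Otherwise, compare the law of one training task's data with $(1-w)P_0^n+w\nu^n$. By convexity, the divergence is at most $w$ times the divergence from the mixture of the $mK$ active codewords to $\nu^n$. Condition on the codeword that generated the data, and apply Jensen's inequality to the others. This gives
$$I(\tau;W\mid\mathcal C)\le Mw\,\mathbb E\log\Big(1+\frac{p^n}{mK\nu^n}\Big)\le\frac{Mwa}\Gamma,$$
by Lemma 6(4). The $\tau_i$ are independent, so the left side dominates $\sum_iI(\tau_i;W\mid\mathcal C)$. Since $a\le\log N_0$, (6) follows.

From now on, condition on the novel task being drawn from the second term of $G_\tau$. This event has probability $w$ and is independent of $(\mathcal C,\tau,W)$.

**The oracle is accurate.** The novel codeword has law $\nu$, and the other codewords are independent of it and of $Z$. By Lemma 6 and Markov's inequality, with probability at least $0.97$,
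$$|\iota_k-\mu|\le C_0a,\qquad p_0^k\le wq_k,\qquad\sum_{\text{other active codewords }P'}p'^k\le Ca\,mK\,q_k.$$
The oracle's posterior odds against the true codeword are then at most $Ca\,mKe^{-\iota_k}\le Cae^{-a}$. The packing has diameter at most $4\epsilon$, so $\|\bar\theta_{G_\tau}-\theta\|\le\epsilon/4$.

**The learner is not.** The probability that two codewords coincide is at most
$$\frac{(mKN_0)^2}{|\mathcal J'|}\le Ca\,e^{4C_2a-2k\alpha}\le0.01.$$
Let $S$ be the event that all codewords are distinct, $\iota_k\le\mu+C_0a$, and $\|\hat\theta-\theta\|<\epsilon/2$. Let $V=(i,\tau_i,l)$ be the index of the novel codeword. It is uniform on $mKN_0$ values.

Consider the alternative law in which $W$ is independent of $(V,Z)$ given $\mathcal C$, with the same conditional marginals. The success sets are disjoint, so under this law
$$\Pr(S)\le\frac{e^{\mu+C_0a}}{mKN_0}\le\frac{2e^{(2C_0+1)a}}{N_0}\le N_0^{-1/2}.$$
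The divergence from the true law to the alternative is $I(V;W\mid\mathcal C)$, which equals the left side of (6). By (1), the true probability of $S$ is at most $0.11$.

Thus, with conditional probability at least $1/2$, the oracle is within $\epsilon/4$ of $\theta$ and the learner is at least $\epsilon/2$ away. The two estimates are then at least $\epsilon/4$ apart. ∎

### B.3 Proof of the lower bounds in Theorem 1

**Large classes.** Suppose $N\ge N_0:=\lceil e^{C_2a}\rceil$. Choose
$$m=\min\Big\{M+1,\Big\lfloor\frac{\log N}{\log N_0}\Big\rfloor\Big\},\qquad w=\frac1{20}\min\Big\{1,\frac{m\Gamma}{M+1}\Big\}.$$
Each codebook defines a class of at most $N_0^m\le N$ environments. Lemma 7 allows the estimator to depend on the codebook. Hence some codebook has minimax excess risk at least
$$w\epsilon^2/32\ge cR\min\{1,e^{cs^2}y\}.$$
This proves the lower bound in (b), and the one in (a) for large $N$.

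**Small classes.** Suppose $2\le N<e^{C_2a}$. Put
$$H=\lceil C_2a/\log N\rceil,\qquad N_0=N^H,\qquad m=1,\qquad w=\frac1{20(M+1)}.$$
Write $\tau$ as a string $(t_1,\dots,t_H)\in[N]^H$. The variables
$$\bar\theta_j=\mathbb E[\theta\mid\mathcal C,Z,t_1,\dots,t_j],\qquad 0\le j\le H,$$
form a martingale. Lemma 7, applied to the estimator $\bar\theta_0$, gives $\mathbb E\|\bar\theta_H-\bar\theta_0\|^2\ge cwR$. By orthogonality of increments, there are an index $j$ and a value of $(\mathcal C,t_1,\dots,t_{j-1})$ conditionally on which
$$\mathbb E\|\bar\theta_j-\bar\theta_{j-1}\|^2\ge cwR/H.$$

Fix this value. For each $t_j\in[N]$, average $G_\tau$ over $t_{j+1},\dots,t_H$. This gives $N$ environments whose oracle is $\bar\theta_j$. Generate the data from a uniformly chosen one.

With probability $(1-w)^M\ge0.95$, every training task is drawn from the common term $(1-w)\delta_{P_0}$. This event is independent of $t_j$ and of the novel task. On it, $W$ is uninformative, so the best estimate of $\bar\theta_j$ is $\bar\theta_{j-1}$. The excess risk is therefore at least $cwR/H\ge cRy$. ∎

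## Appendix C. Upper bound proofs

Fix $G$ and $\hat G$. We compare them through a truncated KL divergence. Define
$$f(r)=\max_{|t|\le a}(rt-e^t+1),\qquad r_j=\frac{dG^j}{d\hat G^j},\qquad F_j=\int f(r_j)\,d\hat G^j.$$
The function $f$ is convex, nonnegative and $a$-Lipschitz, with $f(1)=0$. It equals $r\log r-r+1$ when $|\log r|\le a$ and is smaller elsewhere. Hence $F_j$ obeys data processing, and
$$F_j\le\min\{\mathrm{KL}(G^j\|\hat G^j),\ 2a\,\mathrm{TV}(G^j,\hat G^j)\}.\tag{7}$$

Write $\mathbb P=G^{k+1}$, $\mathbb Q=\hat G^{k+1}$, $r=r_{k+1}$ and $F=F_{k+1}$. Set
$$x=F/(2a)\in[0,1].$$
Expectations $\mathbb E_G$ and $\mathbb E_{\hat G}$ are over both the task and its samples. We write $\mathbb P\phi=\int\phi\,d\mathbb P$.

### C.1 Replacing samples with synthetic ones

Given $k+1$ samples, compute the pilot $\hat P_0$ from the first $\lfloor k/2\rfloor$. Let $\tilde P$ be $\hat P_0$ conditioned on $\{\hat p_0\le a\underline p\}$. Conditions 1 and 3 give, for every task $P$,
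$$\tilde p\le2a\,p,\qquad1+\chi^2(\tilde P\|P)\le(1-1/k)^{-2}\big(1+B\|\hat\theta_0-\theta_P\|^2\big).$$

Call the remaining $k'\ge k/2$ samples the *second half*. Let $T_z$ be the Markov kernel that replaces each of them, independently with probability $z$, by a draw from $\tilde P$. The kernel does not depend on the task. The density of $P^{k+1}T_z$ with respect to $P^{k+1}$ is
$$\Lambda_z=\prod_{i\in\text{second half}}(1+zV_i),\qquad V_i=\frac{\tilde p(Z_i)}{p(Z_i)}-1.$$
This polynomial also defines $\mathbb PT_z$ and $\mathbb QT_z$ for complex $z$. Its derivative at zero is $U=\sum_iV_i$.

**Lemma 8 (Moment bounds).** *For every task $P$,*
$$\mathbb E_Pe^{|U|/a}\le C,\qquad\mathbb E_P|\Lambda_z|^2\le e^{CD|z|^2}\ \ (|z|\le c),\qquad\mathbb E_P\Lambda_z^{-1}\le e^{CDz^2}\ \ (0\le z\le c).$$

*Proof.* Let $v=k'\chi^2(\tilde P\|P)$. By Lemma 4(a) and Jensen's inequality, $\mathbb Ee^{\lambda v}\le e^{C\lambda D}$ for $0\le\lambda\le c$.

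Given the first half, the $V_i$ are independent and centered. They lie in $[-1,2a]$, and their variances sum to $v$. The three conditional expectations are therefore at most $2e^{Cv/D}$, $e^{|z|^2v}$ and $e^{2z^2v}$. For the last one, use $(1+t)^{-1}\le1-t+2t^2$ for $t\ge-1/2$. Now average over the first half. ∎

### C.2 The contribution of a single sample

The next lemma limits how much of the divergence can be concentrated in the last sample.

**Lemma 9 (Increment bound).** $F_{k+1}-F_k\le CR\,\omega(x)$.

*Proof.* We may assume $x>0$. Let $\phi$ be $\log r$ clipped to $[-a,a]$, and define
$$\Psi(z)=\mathbb PT_z\,\phi-\mathbb QT_z\,(e^\phi-1).$$
Then $\Psi(0)=F$.

Let $T^{(i)}$ replace only sample $i$. Its output depends on just $k$ of the original samples. By the definition of $f$, data processing and exchangeability,
$$\mathbb PT^{(i)}\phi-\mathbb QT^{(i)}(e^\phi-1)\le F_k.$$
The derivative of $T_z$ at zero is $\sum_i(T^{(i)}-\mathrm{Id})$. Therefore
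$$k'(F_{k+1}-F_k)\le-\Psi'(0).\tag{8}$$

Let $\phi_1$ be $\log r$ clipped to $[-1,1]$. Put $\phi_2=\phi-\phi_1$ and $\psi_2=e^\phi-e^{\phi_1}$. Pointwise,
$$(\sqrt r-1)^2+(1+r)\phi_1^2+r|\phi_2|+|\psi_2|(1+\log_+|\psi_2|)\le Cf(r).\tag{9}$$
To check this, consider three ranges. On $[1/e,e]$, both sides have order $(r-1)^2$. Below $1/e$, the left side is bounded and $f\ge1-2/e$. Above $e$, the left side is at most $Cr\phi$ and $f\ge cr\phi$.

Split $\Psi=\Psi_1+\Psi_2$, where $\Psi_1$ is defined with $\phi_1$ in place of $\phi$. Put $\ell=2\log(e/x)$, so that $e^{-\ell/2}\le x\le F$.

**Ratios far from one.** We have $\Psi_2'(0)=\mathbb E_G[U\phi_2]-\mathbb E_{\hat G}[U\psi_2]$. Young's inequality gives, for $t,b\ge0$,
$$tb\le b\log_+b+b\log(1/x)+xe^t.$$
Take $t=|U|/a$. Use $b=|\phi_2|/a\le1$ under $G$, and $b=|\psi_2|$ under $\hat G$. By (9) and Lemma 8,
$$|\Psi_2'(0)|\le Ca\ell F.\tag{10}$$

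**Ratios near one.** A direct estimate here would give a bound of order $\sqrt F$. To get one that is nearly linear in $F$, we first control $\Psi_1$ on an interval.

For real $z\in[0,1]$, Cauchy–Schwarz and $|e^{\phi_1}-1-\phi_1|\le\phi_1^2$ give
$$|\Psi_1(z)|\le h(\mathbb PT_z,\mathbb QT_z)\sqrt{2(\mathbb P+\mathbb Q)T_z\,\phi_1^2}+\mathbb QT_z\,\phi_1^2.$$
By data processing and (9), the Hellinger factor is at most $C\sqrt F$.

Now let $z=\zeta/a$ with $0\le\zeta\le1/2$. We have $\Lambda_z\le e^{\zeta U/a}$. Splitting according to whether $U\le\ell a$, and using (9) and Lemma 8, gives
$$(\mathbb P+\mathbb Q)T_z\,\phi_1^2\le CFe^{\ell\zeta}+Ce^{-\ell/2}\le CFe^{\ell\zeta}.$$
Thus the entire function $g(\zeta)=e^{-\ell\zeta}\Psi_1(\zeta/a)$ satisfies $|g|\le CF$ on $[0,1/2]$. By Lemma 8, it also satisfies $|g|\le Ce^{2\ell}$ on $\{|\zeta|\le2\}$.

By Cauchy's estimates, its Taylor polynomial at zero of degree $\lceil2\ell\rceil$ differs from it on $[0,1/2]$ by at most
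$$Ce^{2\ell}4^{-2\ell}\le Ce^{-\ell/2}\le CF.$$
This polynomial has the same derivative at zero as $g$. Markov's polynomial inequality gives $|g'(0)|\le C\ell^2F$, and so
$$|\Psi_1'(0)|=a\,|g'(0)+\ell g(0)|\le Ca\ell^2F.\tag{11}$$

Combining (8), (10) and (11) yields $F_{k+1}-F_k\le Ca\ell^2F/k\le CR\,\omega(x)$. ∎

### C.3 From the increment to the excess risk

**Lemma 10.** $\mathcal E(\hat\theta_{\hat G},G)\le CR\,(\omega(x)+e^{-D})$.

*Proof.* Let $A=\{|\log r_k|\le a-1\}$. Outside $A$ we have $r_k\le Cf(r_k)/a$. Hence $G^k(A^c)\le CF_k/a\le Cx$.

Let $\rho=r_{k+1}/r_k$ be the ratio of the two predictive densities. Its conditional mean under $\mathbb Q$ is one, so
$$F_{k+1}-F_k=\mathbb Q\big[f(r_k\rho)-f(r_k)-f'(r_k)r_k(\rho-1)\big].$$
The bracket is a nonnegative convex function of $\rho$ that vanishes at one. On $A$, its second derivative is $r_k/\rho$ for $\rho\in[1/e,e]$. On $A$ it is therefore at least $cr_k(\sqrt\rho-1)^2$ for all $\rho\ge0$. Applying condition 2 to the two posteriors gives
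$$\mathbb E_G\big[\|\bar\theta_G-\bar\theta_{\hat G}\|^2\mathbf 1_A\big]\le C(F_{k+1}-F_k).\tag{12}$$

Projection onto a ball is a contraction, so
$$\|\hat\theta_{\hat G}-\bar\theta_G\|\le\min\{\|\bar\theta_{\hat G}-\bar\theta_G\|,2\varrho\}+(\|\bar\theta_G-\hat\theta_0\|-\varrho)_+.$$
By conditional Jensen and Lemma 4(a), if the constant in $\varrho$ is large enough, then
$$\mathbb E_G(\|\bar\theta_G-\hat\theta_0\|-\varrho)_+^2\le\mathbb E_G(\|\theta-\hat\theta_0\|-\varrho)_+^2\le Re^{-D}.$$
Bound the minimum using (12) and Lemma 9 on $A$, and by $2\varrho$ on $A^c$. ∎

### C.4 Extrapolating from shorter tasks

Let $\kappa=\mathrm{KL}(G^n\|\hat G^n)$.

**Lemma 11 (Extrapolation).** *There is a constant $C_3$ such that, if $C_3(1+s^2)\le\ell\le D$ and $\kappa\le ae^{-\ell}$, then $x\le Ce^{-c\ell}$.*

*Proof.* Put $z_0=\eta\sqrt{\ell/D}$, where $\eta$ is a small constant chosen below. Constants in exponents that display $\eta$ do not depend on it. After choosing $\eta$, we take $C_3$ large enough that $k'z_0\ge2(k+1-n)_+$.

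Since $\ell\le D\le2Bk$, we also have $k'z_0\ge c\eta\ell$. Let $z\in[z_0,2z_0]$. By a Chernoff bound, $T_z$ replaces at least $k+1-n$ samples, except with probability $e^{-c\eta\ell}$. The replacement pattern is independent of the data. Whenever enough samples are replaced, the output can be simulated from $n$ original samples.

**Case 1: $a\le e^{\ell/2}$.** Pinsker's inequality gives $\mathrm{TV}(G^n,\hat G^n)\le e^{-\ell/4}$. For any event $S$, consider the polynomial
$$g(\zeta)=(\mathbb P-\mathbb Q)T_{\zeta z_0}(S).$$
The simulation shows that $|g|\le2e^{-c\eta\ell}$ on $[1,2]$. Lemma 8 shows that $|g|\le2e^{C\eta^2\ell}$ on $\{|\zeta|\le3\}$. By the two-constants theorem,
$$|\mathbb P(S)-\mathbb Q(S)|\le2\exp(-c\vartheta\eta\ell+C\eta^2\ell).$$
For small fixed $\eta$, this is at most $2e^{-c\ell}$. The claim follows from (7).

**Case 2: $a>e^{\ell/2}$.** Put $t=ae^{-\ell/4}\ge e^{\ell/4}$ and $S=\{r>e^t\}$. Then $\mathbb Q(S)\le e^{-t}$. Cauchy–Schwarz and Lemma 8 give, for small $\eta$,
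$$\mathbb QT_{z_0}(S)\le e^{-t/2+C\eta^2\ell}\le e^{-t/4},$$
$$\mathbb P(S)^2\le\mathbb E_G[\Lambda_{z_0}^{-1}]\;\mathbb PT_{z_0}(S)\le e^{C\eta^2\ell}\,\mathbb PT_{z_0}(S).$$

Let $S'$ be the randomized event, based on $n$ samples, that the simulation of $T_{z_0}$ is possible and its output lies in $S$. Then $\hat G^n(S')\le e^{-t/4}$. By (1),
$$G^n(S')\le\frac{4(\kappa+\log2)}t\le8e^{-\ell/4}.$$
For small fixed $\eta$, it follows that
$$\mathbb P(S)^2\le e^{C\eta^2\ell}\big(8e^{-\ell/4}+e^{-c\eta\ell}\big)\le Ce^{-c\ell}.$$
Finally, $f(r)\le1+r\min\{a,\log_+r\}$, so $F\le1+t+a\,\mathbb P(S)$. Dividing by $2a$ proves the claim. ∎

### C.5 Proof of Theorem 3

If $n>k$, then (7) and data processing give $x\le\kappa/(2a)\le u$. Also $e^{-D}\le\omega(u)$. Lemma 10 now gives the first bound.

For general $n$, let $\ell=\log(1/u)$. Then $\ell\le D$ and $\kappa\le ae^{-\ell}$. If $\ell\ge C_3(1+s^2)$, Lemma 11 gives $x\le Cu^c$. Otherwise,
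$$x\le1\le e^{cC_3(1+s^2)}u^c.$$
In both cases $x\le Ce^{Cs^2}u^c$. Since $\omega(x)\le C\sqrt x$ and $e^{-D}\le\min\{1,u\}$, Lemma 10 gives the second bound. ∎
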